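# A SHORT PROOF OF ROCKAFELLAR'S EXTENSION OF HELLY'S THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note gives a short proof of Rockafellar's existence theorem for convex programs in $R^n$ [7; Theorem 1]. The theorem concerns any number of lower semi-continuous convex functions on a polyhedral convex set. It says that the constrained minimum is attained, provided that the inequalities involved can be satisfied approximately $n+1$ at a time and that the functions obey a regularity condition along infinite rays. We prove it under exactly the original hypotheses. The one result quoted from convexity theory is Helly's theorem for finitely many sets, which the original proof also uses.

The proof in [7] runs through seven lemmas and two auxiliary programs, and ends in the case treated for sets by Fenchel [5], where there is no ray to be controlled. A closely related theorem is proved in [8; §21] by means of conjugate functions and polyhedral separation. For nested sequences of sets, two more direct methods are known. One moves a point along a ray to the boundary of the polyhedron and uses induction on the dimension; see Frank and Wolfe [6] and Bertsekas, Nedić and Ozdaglar [2; §1.5]. The other, the shortest we know of, selects the point of least norm in each set and studies these points as they escape to infinity; see Bertsekas and Tseng [3], and the earlier work of Auslender [1].

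We borrow the motion along a ray from the first method, but we never pass to a new program. Instead we consider a *flat of least dimension on which every finite subsystem can be satisfied approximately*. If there were no solution, compactness would supply a direction, parallel to this flat, in which no function increases. Moving approximate solutions parallel to that direction would carry them all into finitely many smaller flats, and one of these would contradict the choice of dimension. This single step disposes of the polyhedron, the exceptional affine functions and the directions of constancy together.

The theorem is stated in §2 and proved in §3. The proofs are compared in §4.

**2. Existence theorem.** Fix a non-empty polyhedral convex set

$$P=\{x\in R^n \mid p_1(x)\le 0,\ \dots,\ p_m(x)\le 0\},$$

where the $p_l$ are real affine functions on $R^n$. We write $(x,y)$ for the scalar product and $\|x\|$ for the Euclidean norm.

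Functions on $P$ take their values in $(-\infty,+\infty]$. Such a function $g$ is *convex* when

$$g((1-\theta)x+\theta y)\le(1-\theta)g(x)+\theta g(y)\qquad(x,y\in P,\ 0<\theta<1), \tag{2.1}$$

and *affine* when (2.1) is an identity. Thus an affine function may take the value $+\infty$. Where it is finite, it agrees with a real affine function on $R^n$. We abbreviate "lower semi-continuous" to l.s.c.

A vector $u$ is a *direction of recession* for a collection $\{g_k \mid k\in K\}$ of functions on $P$ if

$$x+\lambda u\in P\quad\text{and}\quad g_k(x+\lambda u)\le g_k(x)\qquad(x\in P,\ \lambda\ge0,\ k\in K). \tag{2.2}$$

In the language of [7], $P$ is unbounded and all the $g_k$ are non-increasing in the direction $u$. We say that $g_k$ is *constant* in this direction if, for that $k$, equality always holds in (2.2).

The following three definitions are those of [7].

DEFINITION 1. Let $f_k$, $k\in K$, be l.s.c. convex functions on $P$, where $K$ is the disjoint union of arbitrary sets $I\ne\emptyset$ and $J$. The associated *convex program* $(\mathfrak P)$ asks for the minimum of $f=\sup_{i\in I}f_i$ over the *feasible* points, namely the $x\in P$ with $f_j(x)\le0$ for all $j\in J$. It is *consistent* if $f$ is finite at some feasible point. A *solution* is a feasible point at which $f$ is finite and least.

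DEFINITION 2. Let $\Lambda$ be the set of real numbers $\mu$ such that, for each $\epsilon>0$, any $n+1$ or fewer of the inequalities

$$f_i(x)\le\mu+\epsilon\quad(i\in I),\qquad f_j(x)\le\epsilon\quad(j\in J) \tag{2.3}$$

have a common solution in $P$. The program is *weakly consistent* if $\Lambda\neq\emptyset$.

DEFINITION 3. The program is *asymptotically regular* if there is a finite set $K_0\subseteq K$, with $I\not\subseteq K_0$, such that $f_k$ is affine for $k\in K_0$, while for $k\notin K_0$ it is constant in every direction of recession of the whole collection.

THEOREM 1 (Rockafellar). *A weakly consistent, asymptotically regular convex program is consistent and has a solution. The set $\Lambda$ has a least element, and this is the minimum value of the program.*

**3. Proof of existence theorem.** We first solve a system of inequalities

$$x\in P,\qquad g_k(x)\le0\quad\text{for all } k\in K. \tag{3.1}$$

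In the three lemmas below, $\{g_k \mid k\in K\}$ is a non-empty collection of l.s.c. convex functions on $P$ with the following properties.

(a) For each $\epsilon>0$, any $n+1$ or fewer of the inequalities $g_k(x)\le\epsilon$ have a common solution in $P$.

(b) There is a finite set $K_0\subseteq K$ such that $g_k$ is affine for $k\in K_0$, while for $k\notin K_0$ it is constant in every direction of recession of the collection.

Let $\mathcal S$ be the family of closed sets

$$S(F,\epsilon)=\{x\in P\mid g_k(x)\le\epsilon\text{ for all }k\in F\},\qquad F\subseteq K\text{ finite},\quad\epsilon>0.$$

Helly's theorem [4] states that finitely many convex sets in $R^n$ have a common point if any $n+1$ or fewer of them do. By (a), therefore, no member of $\mathcal S$ is empty. The intersection of finitely many members contains another member, and the points common to all members are the solutions of (3.1).

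Call a flat (an affine subspace of $R^n$) a *transversal* if it meets every member of $\mathcal S$. The whole space is a transversal.

LEMMA 1. *If* (3.1) *has no solution, then every transversal $M$ is parallel to some direction of recession $u\ne0$.*

*Proof.* The closures of the sets $\{x/(1+\|x\|)\mid x\in S\cap M\}$, $S\in\mathcal S$, lie in the closed unit ball and have the finite intersection property. Let $u$ be a point common to them all. Each $S\cap M$ then contains a sequence $x_\nu$ such that, with $t_\nu=1/(1+\|x_\nu\|)$,

$$t_\nu x_\nu\to u,\qquad t_\nu=1-\|t_\nu x_\nu\|\to1-\|u\|.$$

If $\|u\|<1$, the point $u/(1-\|u\|)=\lim x_\nu$ lies in every $S$ and solves (3.1). Hence $\|u\|=1$ and $t_\nu\to0$, so that

$$(1-\lambda t_\nu)x+\lambda t_\nu x_\nu\to x+\lambda u\qquad(x\in R^n,\ \lambda\ge0). \tag{3.2}$$

Taking $x\in M$ shows that $u$ is parallel to $M$. Now take $x\in P$ and $k\in K$, and use the sequence belonging to $S(\{k\},1)$. For large $\nu$ the left side of (3.2) is a convex combination of points of $P$. Hence $x+\lambda u\in P$ and, when $g_k(x)$ is finite,

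$$g_k(x+\lambda u)\le\liminf_\nu\,[(1-\lambda t_\nu)g_k(x)+\lambda t_\nu]=g_k(x).$$

This proves (2.2).

LEMMA 2. *If a transversal $M$ is parallel to a direction of recession $u\ne0$, then there is a transversal of smaller dimension.*

*Proof.* For $k\in K_0$, let $a_k$ be a real affine function on $R^n$ that agrees with $g_k$ on the non-empty set where $g_k$ is finite. By (2.2), none of the affine functions in the finite list

$$p_1,\ \dots,\ p_m,\qquad a_k\ \ (k\in K_0),\qquad x\mapsto-(u,x) \tag{3.3}$$

increases along $u$. Let $h_1,\dots,h_r$ be those that strictly decrease. The last function in the list is among them, so $r\geq1$. Each flat $M_s=\{x\in M\mid h_s(x)=0\}$ has dimension one less than $M$.

Suppose that no $M_s$ is a transversal. Each then misses some member of $\mathcal S$, so a single member $S=S(F,\epsilon)$ misses them all. Take $x\in S\cap M$. As $\lambda$ runs through $R$, the continuous function $\max_s h_s(x+\lambda u)$ decreases from $+\infty$ to $-\infty$. Let $y=x+\lambda u$ be the point where it vanishes. Then $y$ lies in some $M_s$, and we obtain a contradiction by checking that $y\in S$.

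Every function in (3.3) is either non-positive at $y$ or has the same value at $y$ as at $x$. Hence $y\in P$, and $a_k(y)\le\epsilon$ for $k\in F\cap K_0$. For these $k$ we have $g_k(y)=a_k(y)$, because $g_k(y)$ is finite. (For $\lambda\ge0$ this follows from (2.2). For $\lambda<0$ it follows from equality in (2.1), since $x$ is the midpoint of $y$ and $x-\lambda u\in P$.) For the other $k\in F$, property (b) gives $g_k(y)=g_k(x)\le\epsilon$, since $x$ and $y$ both lie in $P$ and differ by a multiple of $u$. Thus $y\in S$.

LEMMA 3. *The system* (3.1) *has a solution.*

*Proof.* Otherwise apply Lemmas 1 and 2 to a transversal of least dimension.

*Proof of Theorem 1.* The set $\Lambda$ is non-empty and contains, with any number, all larger ones. It is closed, because $\epsilon$ is arbitrary in (2.3). So either $\Lambda=R$, or $\Lambda=[\bar\mu,\infty)$ with $\bar\mu$ finite.

Suppose that $\Lambda=R$. Choose $i\in I$ outside $K_0$, and put $g_i=\exp f_i$ (with $\exp\infty=\infty$) and $g_k=f_k$ for $k\ne i$. The exponential is convex, continuous and strictly increasing, so the $g_k$ are l.s.c. convex and inherit (b) from Definition 3. Property (a) follows from (2.3) on taking $\mu\le0$ with $e^{\mu+\epsilon}\le\epsilon$. Lemma 3 now gives a point where $\exp f_i\le0$, which is impossible.

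Therefore $\Lambda=[\bar\mu,\infty)$. Apply Lemma 3 to $g_i=f_i-\bar\mu$ for $i\in I$ and $g_j=f_j$ for $j\in J$. We get a feasible point $\bar x$ with $f(\bar x)\le\bar\mu$. On the other hand, any feasible $x$ with $f(x)<\infty$ satisfies all of (2.3) for $\mu=f(x)$, so that $f(x)\ge\bar\mu$. Thus $\bar x$ is a solution and the minimum is $\bar\mu$.

**4. Comparison with other proofs.** Lemma 1 is in substance Fenchel's theorem [5; 101], applied inside a flat. The limit (3.2) is the usual way of producing a direction of recession [8; §8], and the compactification of $R^n$ by a ball is also standard [9; Chapter 3]. What we have not found elsewhere is the descent through transversals in Lemma 2, and its use to prove Theorem 1.

That lemma replaces both reductions of [7; Lemmas 5 and 6]. There is no auxiliary polyhedron, no projection, and no representation of polyhedra by points and rays. No functions are defined on a quotient, so their semi-continuity need not be proved and the hypotheses need not be verified afresh. The conjugate functions and separation theorems of [8] are not needed either.

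The induction in [2] passes to a nested sequence of sets on the boundary of a fixed polyhedron. Here the family $\mathcal S$ need not be countable, and it stays the same throughout. Two details remove the usual case distinctions. The function $-(u,x)$ in (3.3) provides a stopping place when the whole line through $x$ lies in $P$. Allowing $\lambda$ either sign lets the exceptional functions be treated like the constraints of $P$, even though their upper bounds $\epsilon$ vary.

The least-norm method of [3] can also be adapted to Theorem 1, and it too gives a much shorter proof than that of [7]. In addition to the calculation in Lemma 1, it requires a selection of nearest points converging in direction. Since $K$ is arbitrary, this calls for subnets, or for a reduction to a countable subsystem with the same solutions and directions of recession. One must then estimate the norm and each affine constraint along the selected points. The present proof needs none of these steps. Any common point of the compact sets in Lemma 1 will serve, and Lemma 2 is a finite argument about one line and finitely many hyperplanes.

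The finiteness of that list of hyperplanes is all that is gained from $P$ being polyhedral and $K_0$ being finite, and it cannot be dropped.

EXAMPLE. Let $P=R$ and $g_k(x)=k-x$ for $k=1,2,\dots$. These functions are affine and satisfy (a), but (3.1) has no solution. Each of the flats $\{k\}$ misses some member of $\mathcal S$, yet no member misses them all.
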